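# When Is the Error of the Generalized SOR-Like Method Bounded Independently of Its Parameter Matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how large the Euclidean error of the generalized SOR-like method for the non-Hermitian positive definite linear complementarity problem can become when its positive diagonal parameter matrix $\Omega$ is arbitrary. The relaxation parameters $\omega,\tau\in(0,2)$ are fixed, the iteration starts with $y^{(0)}=|x^{(0)}|$, and the error is divided by the standard residual error bound of the initial vector. Let $\kappa$ be the norm of the system matrix divided by the least eigenvalue of its Hermitian part. If $\omega+\tau<2$, the ratio is $O(1+\ln\kappa)$ for all $\Omega$ and all dimensions $n$, and this order is attained. If $\omega+\tau=2$, which includes the classical modulus method, the ratio is bounded in terms of $\kappa$ and $n$, but it can be exponentially large in $n$ for tridiagonal matrices with $\kappa<41$. If $\omega+\tau>2$, it is unbounded even for $n=1$.

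## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $z$ with

$$w=Mz+q\ge0,\qquad z\ge0,\qquad z^Tw=0.\tag{1}$$

It models quadratic programs, contact problems and discretized free boundary problems; see [1]. Throughout, $M$ is non-Hermitian positive definite (symmetric matrices are allowed), and we write

$$\mu=\lambda_{\min}\big(\tfrac12(M+M^T)\big)>0,\qquad \kappa=\|M\|/\mu .$$

Then (1) has exactly one solution $(z^*,w^*)$.

For a positive diagonal matrix $\Omega$, the substitution $z=|x|+x$, $w=\Omega(|x|-x)$ turns (1) into

$$x=T(x):=(\Omega+M)^{-1}\big((\Omega-M)|x|-q\big).\tag{2}$$

Iterating $T$ is the modulus method [2–4]; for a recent survey, see [5]. Following the SOR-like method of Ke and Ma [6] for absolute value equations, Li and Wu [7] took $y=|x|$ as a second unknown and relaxed the two unknowns separately.

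*The Generalized SOR-Like Iteration Method.* Choose $\omega,\tau\in(0,2)$ and $x^{(0)}\in\mathbb R^n$. Unless stated otherwise, we take $y^{(0)}=|x^{(0)}|$. For $k=0,1,\dots$, set

$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega(\Omega+M)^{-1}\big((\Omega-M)y^{(k)}-q\big),\\ y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|.\end{cases}\tag{3}$$

The choice $\omega=\tau=1$ is the modulus method, which is Peaceman–Rachford splitting in the metric $\Omega$. The choice $\omega=1$, $\tau=1/2$ is Douglas–Rachford splitting [8]. The approximate solutions and their residuals are

$$z^{(k)}=|x^{(k)}|+x^{(k)},\qquad w^{(k)}=\Omega(|x^{(k)}|-x^{(k)}),\qquad r^{(k)}=Mz^{(k)}+q-w^{(k)}.\tag{4}$$

Since $r^{(k)}=M(z^{(k)}-z^*)-(w^{(k)}-w^*)$ and $(z^{(k)}-z^*)^T(w^{(k)}-w^*)\le0$, we have the standard error bound

$$\|z^{(k)}-z^*\|\le\|r^{(k)}\|/\mu.\tag{5}$$

Existing analyses of such iterations are of two kinds. The first uses the Euclidean norm and requires $\|(\Omega+M)^{-1}(\Omega-M)\|<1$ [7]; see [6, 9, 10] for absolute value equations. Theorem 1 of [7] asserts, under a condition of this type, that the Euclidean error of $(x^{(k)},y^{(k)})$ decreases at every step for any $y^{(0)}$. Its proof gives convergence but not this decrease: for $M=1$, $\Omega=9$, $q=0$ and $\omega=\tau=1$, the pair $(0,1)$ is mapped to $(0.8,0.8)$. Moreover, the norm condition says that $M\Omega+\Omega M^T$ is positive definite, and this fails for some $\Omega$ unless $M$ is diagonal.

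The second kind uses the norm $\|x\|_\Omega=(x^T\Omega x)^{1/2}$ [4, 8, 11, 12]. It admits every $\Omega$, but the return to the Euclidean error of $z^{(k)}$ costs factors that blow up as the entries of $\Omega$ spread. Widely spread entries do occur: the recent penalty rules of Zaupa and Johansson [12] drive them toward opposite extremes on purpose.

In this paper, we ask whether a bad choice of $\Omega$ can only slow the iteration down, or whether it can also carry the iterates far away from a good initial vector. In view of (5), the natural quantity is $\sup_k\mu\|z^{(k)}-z^*\|/\|r^{(0)}\|$. Its worst case is decided by $\omega+\tau$, as follows. The constants depend only on $\omega$ and $\tau$.

| Parameters | Upper bound for all $\Omega$ | Lower bound from examples |
|---|---|---|
| $\omega+\tau<2$ | $C(1+\ln\kappa)$ (Theorem 1) | $c\ln\kappa$, with $n$ of order $\kappa$ (Theorem 3) |
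| $\omega+\tau=2$ | $(C\kappa)^{3n+4}$ (Theorem 2) | $c\,(9/8)^{n/4}$, with $\kappa<41$ and $n$ odd (Theorem 4) |
| $\omega+\tau>2$ | none | unbounded for $n=1$ (Theorem 5) |

To our knowledge, bounds that are uniform over diagonal scalings were available only for single linear solves [13, 14] and for linear iterations. For instance, while all $x^{(k)}$ stay positive, the modulus method applies powers of the Cayley transform of $\Omega^{-1}M$. Since $\|s(sI+\Omega^{-1}M)^{-1}\|\le1+\kappa$ for $\operatorname{Re}s>0$, the stability theorems of [15, 16] bound these powers in terms of $\kappa$ alone. Logarithmic factors are familiar from such resolvent estimates [17]. Theorem 4 shows that a bound in terms of $\kappa$ alone fails for the modulus method once signs change. Theorem 1 shows that every choice with $\omega+\tau<2$ restores it.

Our proofs borrow three devices: time weights as in parabolic smoothing estimates [18], a multiplier of Zames–Falb type [19], and a splitting of scales as in the Brezis–Gallouet inequality [20].

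We use the following notation. The norm $\|\cdot\|$ is Euclidean, $\Omega_i$ is the $i$th diagonal entry of $\Omega$, and $a_\pm=\max(\pm a,0)$. The letters $C$ and $c$ denote positive constants that depend only on $\omega,\tau$ and may change from line to line. For a sequence $a=(a^{(k)})_{k\in\mathbb Z}$, we put

$$\Delta_ha^{(k)}=a^{(k)}-a^{(k-h)},\qquad\Delta=\Delta_1,\qquad\|a\|_{[K]}^2=\sum_{k\le K}\|a^{(k)}\|^2.$$

If $a$ is constant for all sufficiently negative $k$, then $\tilde a$ denotes $a$ minus that constant.

Section 2 rewrites the method as a convolution and derives two basic estimates. Section 3 proves the upper bounds, Section 4 gives the examples, and Section 5 concludes.

## 2. Convolution Form of the Iteration Method

Put

$$\alpha=\omega\tau,\qquad\beta=(1-\omega)(1-\tau),\qquad\sigma=2-\omega-\tau,$$

so that $\sigma+\alpha=1+\beta$ and $|\beta|<1$. Eliminating $y$ from (3) gives

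$$x^{(1)}=x^{(0)}-\omega(\Omega+M)^{-1}r^{(0)},\qquad x^{(k+1)}=\sigma x^{(k)}-\beta x^{(k-1)}+\alpha T(x^{(k)})\quad(k\ge1),\tag{6}$$

where $T(x^{(k)})=x^{(k)}-(\Omega+M)^{-1}r^{(k)}$. This is a two-step method of Polyak's type [21].

In the rest of this section and in Section 3, let $\omega+\tau\le2$, that is, $\sigma\ge0$. Define

$$G(\zeta)=\frac{\alpha\zeta}{1-\sigma\zeta+\beta\zeta^2}=\frac{\alpha\zeta}{(1-(1-\omega)\zeta)(1-(1-\tau)\zeta)}=\sum_{j\ge1}g_j\zeta^j.$$

The $g_j$ decay geometrically, $\sum g_j=1$, $g_1=\alpha$ and $g_2=\alpha\sigma$. They are also nonnegative. Indeed, if $\beta\ge0$, then $1-\omega$ and $1-\tau$ are nonnegative, and if $\beta<0$, the recurrence $g_{j+1}=\sigma g_j-\beta g_{j-1}$ has nonnegative coefficients. We let $G$ act on sequences by $(Ga)^{(k)}=\sum_jg_ja^{(k-j)}$.

Extend $x,z,w$ to $k<0$ by their values at $k=0$. For $k\in\mathbb Z$, define

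$$\alpha t^{(k)}=x^{(k+1)}-\sigma x^{(k)}+\beta x^{(k-1)},\qquad u=|x|+t,\qquad v=\Omega(|x|-t).\tag{7}$$

The first relation is equivalent to $x=Gt$. For $k<0$, we have $(t^{(k)},u^{(k)},v^{(k)})=(x^{(0)},z^{(0)},w^{(0)})$. Since $v-Mu=w-Mz+(\Omega+M)(x-t)$, the iteration (6) takes the form

$$x=Gt,\qquad\tilde v=M\tilde u+f,\qquad f^{(k)}=\begin{cases}0,&k<0,\\ r^{(0)}/\tau,&k=0,\\ r^{(0)},&k\ge1.\end{cases}\tag{8}$$

By (7), $t=\frac12(u-\Omega^{-1}v)$ and $|x|=\frac12(u+\Omega^{-1}v)$. The absolute value is nonexpansive in $\|\cdot\|_\Omega$, so Jensen's inequality gives, for all $h\ge1$ and $k\in\mathbb Z$,

$$\|\Delta_ht^{(k)}\|_\Omega^2+(\Delta_hu^{(k)})^T\Delta_hv^{(k)}=\big\|\Delta_h|x|^{(k)}\big\|_\Omega^2\le\sum_jg_j\|\Delta_ht^{(k-j)}\|_\Omega^2.\tag{9}$$

If $r^{(0)}=0$, the iteration is stationary. Otherwise we scale $(M,q,\Omega)$ and then $(q,x)$, and assume until the end of Section 3 that

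$$\|M\|=1,\qquad\mu=1/\kappa,\qquad\|r^{(0)}\|=1.$$

The theorems and the corollary are stated without this normalization.

**Lemma 1.** *For all integers $h,K\ge1$,*

$$\|\Delta_hu\|_{[K]}+\|\Delta_hv\|_{[K]}\le C\kappa\sqrt{\min(h,K)}.\tag{10}$$

*In particular, $\|\tilde u\|_{[K]}+\|\tilde v\|_{[K]}\le C\kappa\sqrt K$.*

*Proof.* Summing (9) over $k\le K$ gives $\sum_{k\le K}(\Delta_hu^{(k)})^T\Delta_hv^{(k)}\le0$. By (8) and the Cauchy–Schwarz inequality, $\mu\|\Delta_hu\|_{[K]}\le\|\Delta_hf\|_{[K]}$. The sequence $\Delta_hf$ is bounded by $C$ and vanishes outside $0\le k\le h$. Together with $\Delta_hv=M\Delta_hu+\Delta_hf$, this gives (10). The last assertion is the case $h=K+1$. ∎

Next, put

$$a_k=\|\Delta t^{(k)}\|_\Omega^2,\qquad b_k=\|\Delta u^{(k)}\|,\qquad p_k=\|(I+\Omega)\Delta t^{(k)}\|.$$

These numbers vanish for $k<0$, and $a_k\le p_k^2$. For $k\ge2$, we have $\Delta v^{(k)}=M\Delta u^{(k)}$. Hence $\|\Delta v^{(k)}\|\le b_k$ and

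$$a_k+b_k^2/\kappa\le\sum_jg_ja_{k-j},\qquad a_k\le p_kb_k\qquad(k\ge2).\tag{11}$$

The first inequality comes from (9). The second comes from $2a_k=(\Omega\Delta t^{(k)})^T\Delta u^{(k)}-(\Delta t^{(k)})^T\Delta v^{(k)}$.

**Lemma 2.** *Let $J\ge1$ be an integer and $\psi_k=\min((k-1)_+,J)$. Then, with $C_0=C_0(\omega,\tau)$,*

$$\sum_k\psi_k^2b_k^2\le C_0\kappa\Big(p_0^2+p_1^2+\sum_{k=2}^J\psi_ka_k\Big),\tag{12}$$

*and consequently*

$$\sum_k\psi_k^2b_k^2\le C\kappa^2\sum_{k=0}^Jp_k^2.\tag{13}$$

*Proof.* Multiply the first inequality of (11) by $\psi_k^2$, sum over $2\le k\le N$, and let $N\to\infty$. This yields

$$\frac1\kappa\sum_k\psi_k^2b_k^2\le\sum_{k\ge0}a_k\sum_jg_j(\psi_{k+j}^2-\psi_k^2).$$

The inner sum vanishes for $k>J$. Since $\psi_{k+j}\le\psi_k+j$, it is at most $C$ for $k=0,1$ and at most $C\psi_k$ for $2\le k\le J$. This proves (12). By the second inequality of (11),

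$$C_0\kappa\psi_ka_k\le\tfrac12\psi_k^2b_k^2+\tfrac12C_0^2\kappa^2p_k^2\qquad(k\ge2).\tag{14}$$

Inserting (14) into (12) gives (13). ∎

## 3. Upper Bounds for the Error

Lemmas 1 and 2 concern the auxiliary pair $(u,v)$. The next lemma passes from $(u,v)$ to $(z,w)$, one component at a time. It is the only step that needs the strict inequality $\omega+\tau<2$.

**Lemma 3.** *Let $\omega+\tau<2$. Let $\xi$ and $v$ be real sequences that are constant for all sufficiently negative $k$ and satisfy $\xi=G(|\xi|-2v)$. Put $w=\xi_-$. Then, for every $K$,*

$$\|\tilde w\|_{[K]}\le C\|\tilde v\|_{[K]},\tag{15}$$

$$|\tilde w^{(K)}|\le CV,\qquad\text{where}\quad V=\sup_{h\ge1}\Big(\frac1h\sum_{K-h<k\le K}|\tilde v^{(k)}|^2\Big)^{1/2}.\tag{16}$$

*Proof.* For very negative $k$, the equation reads $\xi=|\xi|-2v$. Thus $v$ and $w$ have the same constant value $\bar w\ge0$ there. With $Z=\xi_+$, the equation becomes

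$$(I+G)\tilde w-(I-G)Z=2G\tilde v.\tag{17}$$

For each $j\ge1$, we have $\sum_{k\le K}\tilde w^{(k)}(Z^{(k)}-Z^{(k-j)})\le0$. Indeed, if $\bar w=0$, each term equals $-w^{(k)}Z^{(k-j)}$. If $\bar w>0$, then $Z$ vanishes for very negative $k$, and the sum equals

$$-\sum_{k\le K}w^{(k)}Z^{(k-j)}-\bar w\sum_{K-j<k\le K}Z^{(k)}.$$

Multiplying (17) by $\tilde w$ and summing therefore gives

$$\sum_{k\le K}\tilde w^{(k)}\big((I+G)\tilde w\big)^{(k)}\le2\|\tilde w\|_{[K]}\|\tilde v\|_{[K]}.$$

The left side is unchanged if $\tilde w$ is replaced by zero after time $K$. Moreover,

$$\operatorname{Re}\big(1+G(e^{i\varphi})\big)=\sum_jg_j(1+\cos j\varphi)\ge\tfrac78\min(g_1,g_2)>0,$$

because $g_2=\alpha\sigma>0$. Parseval's identity now gives (15).

For (16), we may assume $V>0$, by (15). Since $\xi\ge-2G|v|$ and $|\tilde v^{(K-j)}|\le\sqrt{j+1}\,V$, we have $0\le w^{(K)}\le2\bar w+CV$. This proves (16) if $\bar w\le\Lambda V$, where $\Lambda=\Lambda(\omega,\tau)$ is chosen below.

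Suppose that $\bar w>\Lambda V$, and put $\eta=\xi+\bar w$. Then $\eta$ vanishes for very negative $k$, and $\tilde w=-\min(\eta,\bar w)$. Let $j$ be the last index not exceeding $K$ for which $\max(|\eta^{(j)}|,|\eta^{(j-1)}|)\le\Lambda V$, and let $m=K-j$. Define $\xi'$ to equal $-\bar w$ for $k<j-1$ and $\xi$ for $k\ge j-1$. Define $v'$ by

$$\alpha\big(|\xi'^{(k)}|-2v'^{(k)}\big)=\xi'^{(k+1)}-\sigma\xi'^{(k)}+\beta\xi'^{(k-1)}.$$

Then $v'=\bar w$ for $k\le j-3$, $v'=v$ for $k\ge j$, and $|v'-\bar w|\le C\Lambda V$ at the two remaining indices. Applying (15) to $(\xi',v')$ gives

$$\sum_{k=j}^K|\tilde w^{(k)}|^2\le C_1(\Lambda^2+m+1)V^2,\tag{18}$$

with $C_1$ independent of $\Lambda$.

For $j<k\le K$, the choice of $j$ and the inequality $|\tilde w|\ge\min(|\eta|,\bar w)$ give $|\tilde w^{(k)}|^2+|\tilde w^{(k-1)}|^2\ge\Lambda^2V^2$. Hence $m\Lambda^2\le2C_1(\Lambda^2+m+1)$. With $\Lambda^2=4C_1$, we obtain $m\le\Lambda^2+1$, and (18) yields (16). ∎

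By (7) and (8), Lemma 3 applies to the pair $(2\Omega_ix_i,\,v_i)$, for which $\xi_-=w_i$. It also applies to the pair $(-2x_i,\,u_i)$, for which $\xi_-=z_i$. We can now prove the main result.

**Theorem 1.** *Let $M$ be non-Hermitian positive definite, let $\omega,\tau>0$, and suppose that*

$$\omega+\tau<2.$$

*Then, for every positive diagonal $\Omega$, every $q$ and every $x^{(0)}$, the iteration (3) with $y^{(0)}=|x^{(0)}|$ satisfies*

$$\|z^{(k)}-z^*\|\le C(1+\ln\kappa)\frac{\|r^{(0)}\|}{\mu},\qquad\|r^{(k)}\|\le C\kappa(1+\ln\kappa)\|r^{(0)}\|\qquad(k\ge0),\tag{19}$$

*where $C$ depends only on $\omega$ and $\tau$.*

*Proof.* Fix $K\ge1$. We first bound the increments of $u$ near time $K$. By Lemma 1 and (15), each of $\tilde u,\tilde v,\tilde z,\tilde w$ has $\|\cdot\|_{[K]}$-norm at most $C\kappa\sqrt K$. For $d=x-t$, we have

$$(I+\Omega)d=(\tilde z-\tilde u)+(\tilde v-\tilde w),\qquad\Delta x^{(k+1)}=\beta\Delta x^{(k)}-\alpha d^{(k)},\qquad\Delta t=\Delta x-\Delta d.\tag{20}$$

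Since $|\beta|<1$, it follows that $\sum_{k\le K}p_k^2\le C\kappa^2K$. Now (13) with $J=K$ gives

$$\sum_{k>K/2}b_k^2\le C\kappa^4/K\qquad(K\ge4).\tag{21}$$

We next compare averages over windows of different lengths. For $h=1,2,4,\dots$, let

$$D(h)^2=\frac1h\sum_{K-h<k\le K}\big(\|\Delta_hu^{(k)}\|^2+\|\Delta_hv^{(k)}\|^2\big).$$

Lemma 1 gives $D(h)\le C\kappa\min(1,\sqrt{K/h})$. If $h\le K/4$, every difference in this sum is a sum of $h$ one-step differences with indices greater than $K/2$. In that case (21) gives $D(h)^2\le C\kappa^4h/K$. Therefore

$$\sum_{h=1,2,4,\dots}D(h)\le C\kappa\sum_{h=1,2,4,\dots}\min\Big(\kappa\sqrt{h/K},\,1,\,\sqrt{K/h}\Big)\le C\kappa(1+\ln\kappa).\tag{22}$$

Let $e$ be one of the $2n$ scalar components of $(\tilde u,\tilde v)$. Denote by $\rho(h)$ and $D_e(h)$ the root mean squares of $e$ and of $\Delta_he$ over $K-h<k\le K$. The root mean square of $e$ over the preceding $h$ indices differs from $\rho(h)$ by at most $D_e(h)$, and $\rho(2h)$ lies between these two values. Hence $\rho(h)\le\rho(2h)+D_e(h)$.

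Also, $\rho(h)\to0$ as $h\to\infty$, and every $h$ is within a factor $2$ of a power of $2$ that is at least $h$. It follows that

$$\sup_{h\ge1}\rho(h)\le\sqrt2\sum_{h=1,2,4,\dots}D_e(h).$$

Since $\sum_eD_e(h)^2=D(h)^2$, Minkowski's inequality, (16) and (22) give

$$\|z^{(K)}-z^{(0)}\|+\|w^{(K)}-w^{(0)}\|\le C\kappa(1+\ln\kappa).$$

Finally, $\|z^{(0)}-z^*\|\le\kappa$ by (5), and $r^{(K)}=r^{(0)}+M\tilde z^{(K)}-\tilde w^{(K)}$. Both estimates in (19) follow. ∎

An arbitrary $y^{(0)}$ changes only $f^{(0)}$ in (8). Thus (19) remains true if $\|r^{(0)}\|$ is replaced by $\|r^{(0)}\|+\|(\Omega-M)(y^{(0)}-|x^{(0)}|)\|$.

Combining (19) with $r^{(k)}=M(z^{(k)}-z^*)-(w^{(k)}-w^*)$ gives a substitute, valid for every $\Omega$, for the stepwise decrease asserted in [7].

**Corollary 1.** *Under the assumptions of Theorem 1, the errors $E_k=\|z^{(k)}-z^*\|+\|w^{(k)}-w^*\|/\|M\|$ satisfy $E_k\le C\kappa(1+\ln\kappa)E_0$ for all $k$.*

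When $\omega+\tau=2$, Lemma 3 is not available. We can still bound the residual by paying one factor for each distinct entry of $\Omega$.

**Theorem 2.** *Let $M$ be non-Hermitian positive definite, let $\omega,\tau>0$ with $\omega+\tau=2$, and let the positive diagonal matrix $\Omega$ have $\ell$ distinct diagonal entries. Then the iteration (3) with $y^{(0)}=|x^{(0)}|$ satisfies*

$$\mu\|z^{(k)}-z^*\|\le\|r^{(k)}\|\le(C\kappa)^{3\ell+4}\|r^{(0)}\|\qquad(k\ge0).$$

*Proof.* Let $P(K)=\max_{k\le K}p_k$. From $(I+\Omega)t=(\Omega-I)|x|+u-v$ and $x=Gt$, we get

$$p_k\le\sum_jg_jp_{k-j}+\|\Delta u^{(k)}\|+\|\Delta v^{(k)}\|.$$

Hence $P(1)\le C\kappa$ by Lemma 1, and for integers $1\le K\le K'$,

$$P(K')\le P(K)+2\sum_{K<k\le K'}b_k.\tag{23}$$

By (13) with $J=K$, we have $\sum_{k>K}b_k^2\le C\kappa^2P(K)^2/K$. Thus

$$P(K')\le C\kappa\sqrt{K'/K}\,P(K).\tag{24}$$

We improve (24) between the time scales $(1+\Omega_i)^2/\Omega_i$. Suppose that none of these lies in $(\Theta,\Theta')$, where $1\le\Theta<\Theta'\le\infty$. For the components whose scale is at most $\Theta$, we use $\Omega_i(\Delta t_i)^2\le\frac12\big(\Omega_i(\Delta u_i)^2+\Omega_i^{-1}(\Delta v_i)^2\big)$. For the others, we use the definition of $p_k$. This gives

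$$a_k\le\Theta b_k^2+p_k^2/\Theta'\qquad(k\ge2).\tag{25}$$

Let $2C_0\kappa\Theta\le K\le K'$ and $J=\lceil\sqrt{KK'}\rceil$. In (12), use (14) for $k\le K$ and (25) for $K<k\le J$. In the latter range, $C_0\kappa\Theta\le\psi_k/2$. We obtain

$$\sum_k\psi_k^2b_k^2\le C\kappa^2KP(K)^2+C\kappa KK'P(K')^2/\Theta'.$$

Since $\sum_{K<k\le K'}\psi_k^{-2}\le3/K$, inequality (23) and the Cauchy–Schwarz inequality give

$$P(K')\le C\kappa P(K)+C\sqrt{\kappa K'/\Theta'}\,P(K').$$

So there is $C_2=C_2(\omega,\tau)\ge1$ such that

$$P(K')\le C\kappa P(K)\qquad\text{whenever}\quad C_2\kappa\Theta\le K\le K'\le\Theta'/(C_2\kappa).\tag{26}$$

Let $\Theta_1<\dots<\Theta_m$ be the distinct time scales, so that $m\le\ell$. Put $\Theta_0=1$ and $K_j=\lceil C_2\kappa\Theta_j\rceil$. By (24), $P(K_0)\le C\kappa^{5/2}$. For $j<m$, take $K'=\max\big(K_j,\lfloor\Theta_{j+1}/(C_2\kappa)\rfloor\big)$. Then $K_{j+1}/K'\le C\kappa^2$, so (26) and (24) give $P(K_{j+1})\le C\kappa^3P(K_j)$. A last use of (26), with $\Theta'=\infty$, yields $\sup_kp_k\le(C\kappa)^{3\ell+4}$.

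For $k\ge1$, we have $r^{(k)}=(\Omega+M)d^{(k)}$. By the second identity in (20) and $\Delta x=G\Delta t$,

$$\|r^{(k)}\|\le2\|(I+\Omega)d^{(k)}\|\le C\sup_jp_j.$$

Together with (5), this proves the theorem. ∎

## 4. Examples

This section gives one example for each row of the table in Section 1. All three are verified analytically.

*Example 1.* Let $N\ge2$, $\mu=1/N$, $\nu_j=j+\frac14$ and $c_j=(\eta\mu/\nu_j)^{1/2}$ for $1\le j\le N$. Here $\eta\in(0,1]$ is an absolute constant chosen below. On vectors $e=(e_0,e_1,e_1',\dots,e_N,e_N',e_\infty)\in\mathbb R^{2N+2}$, define $M$ by

$$\begin{aligned}(Me)_0&=\mu e_0+\textstyle\sum_jc_je_j-e_\infty,&(Me)_\infty&=\mu e_\infty+e_0,\\ (Me)_j&=\mu e_j+e_j'-c_je_0,&(Me)_j'&=\mu e_j'-e_j.\end{aligned}$$

Then $M-\mu I$ is skew-symmetric and $1\le\|M\|\le3$, so $N\le\kappa\le3N$.

**Theorem 3.** *Let $\omega,\tau\in(0,2)$, and let $M$ be the matrix of Example 1 with $N$ sufficiently large. There are a positive diagonal $\Omega$, vectors $q,x^{(0)}$ with $r^{(0)}\ne0$, and an index $k$ such that*

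$$\|z^{(k)}-z^*\|\ge c\,(\ln\kappa)\frac{\|r^{(0)}\|}{\mu},\qquad\|r^{(k)}\|\ge c\,\kappa(\ln\kappa)\|r^{(0)}\|.$$

*Thus both estimates in Theorem 1 have the best possible order in $\kappa$.*

*Proof.* Take $x^{(0)}>0$ and choose $q$ so that $r^{(0)}=-(1,0,\dots,0)^T$. While the iterates stay positive, (6) shows that $e^{(k)}=z^{(k)}-z^{(0)}$ satisfies $e^{(0)}=0$, $e^{(1)}=-2\omega(\Omega+M)^{-1}r^{(0)}$ and

$$e^{(k+1)}-(1+\beta)e^{(k)}+\beta e^{(k-1)}=-2\alpha(\Omega+M)^{-1}(Me^{(k)}+r^{(0)}).\tag{27}$$

These relations do not involve $x^{(0)}$. A large $x^{(0)}$ therefore keeps any prescribed number of iterates positive.

Let

$$\Omega=\frac{2\alpha}{(1-\beta)\varepsilon}\Lambda,\qquad\Lambda=\operatorname{diag}(\lambda,\nu_1^{-1},\nu_1^{-1},\dots,\nu_N^{-1},\nu_N^{-1},\lambda^{-1}).$$

Then (27) is a consistent two-step scheme with step $\varepsilon$ for

$$\Lambda\dot e+Me=-r^{(0)},\qquad e(0)=0.$$

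It is zero-stable, since its characteristic roots are $1$ and $\beta$, and $e^{(1)}=O(\varepsilon)$. Hence, for $\varepsilon=2\pi/k$, we have $e^{(k)}\to e(2\pi)$ as $k\to\infty$.

Now let $\lambda\to0$. This is a linear singular perturbation whose only fast equation, $\lambda\dot e_0=-\mu e_0+\cdots$, is stable. Thus $e(2\pi)$ tends to the value of the reduced system, in which $e_\infty=0$ and $\mu e_0+\sum c_je_j=1$. The Laplace transform $\hat e_0$ of $e_0$ in the reduced system satisfies

$$\mu\hat e_0(s)=\frac1{s(1+\eta Y)}=\frac1s-\eta\frac Ys+\eta^2\frac{Y^2}{s(1+\eta Y)},\qquad Y(s)=\frac12\sum_{j=1}^N\sum_\pm\frac1{s+\mu\nu_j\pm i\nu_j}.\tag{28}$$

All constants in the rest of this proof are absolute. Since $e^{2\pi i\nu_j}=i$ and $\mu\nu_j\le5/4$, the inverse transform of $Y/s$ at time $2\pi$ is

$$\sum_{j=1}^N\int_0^{2\pi}e^{-\mu\nu_jt}\cos\nu_jt\,dt=\sum_{j=1}^N\frac{\mu+e^{-2\pi\mu\nu_j}}{(1+\mu^2)\nu_j}\ge c\ln N.$$

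To estimate the last term of (28), compare the terms of $2Y(1+iy)$ with the integrals of $(1+i(y-x))^{-1}$ over the intervals $j-1\le\pm x\le j$. The differences are $O((1+|y\mp j|)^{-2})$. Therefore

$$|Y(1+iy)|\le C+\frac12\left|\ln\frac{|1+i(y+N)|}{|1+i(y-N)|}\right|.$$

This bound is $O(1)$ for $|y|\le N/2$, and its square has integral $O(N)$ over $N/2\le|y|\le3N$. For $|y|\ge3N$, the definition of $Y$ gives $|Y(1+iy)|\le CN/|y|$. Hence

$$\int_{\mathbb R}\frac{|Y(1+iy)|^2}{|1+iy|}\,dy\le C\ln N.$$

For $\operatorname{Re}s>0$, we have $\operatorname{Re}Y\ge0$ and so $|1+\eta Y|\ge1$. Inverting the last term of (28) along $\operatorname{Re}s=1$, we find

$$\mu e_0(2\pi)\le1-(c\eta-C\eta^2)\ln N.$$

Fix $\eta$ so that $c\eta-C\eta^2>0$. Then $|e_0(2\pi)|\ge cN\ln N$ for large $N$. The first assertion follows because $\|z^{(0)}-z^*\|\le N$ by (5). The second follows because the last component of the residual is $\mu e_\infty+e_0$. ∎

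*Example 2.* Let $n=2m+1\ge3$. Let $M$ be tridiagonal with diagonal $(3,1,3,1,\dots,3)$, subdiagonal $(-3,\dots,-3)$ and superdiagonal $(0,3,0,3,\dots,0,3)$. Its Hermitian part consists of $m$ diagonal blocks $\begin{pmatrix}3&-3/2\\-3/2&1\end{pmatrix}$ and a last entry $3$. Hence $\mu=2-\sqrt{13}/2$. Also, $\|M\|^2\le\|M\|_1\|M\|_\infty\le63$, so $\kappa<41$ for all $n$.

**Theorem 4.** *Let $\omega,\tau>0$ with $\omega+\tau=2$, and let $M$ be the matrix of Example 2. There are a positive diagonal $\Omega$ and vectors $q,x^{(0)}$ such that $\|z^{(0)}-z^*\|=2$, $w^{(0)}=w^*$, $\|r^{(0)}\|=6\sqrt2$ and*

$$\sup_k\|z^{(k)}-z^*\|\ge c\,(9/8)^{n/4}.$$

In the construction, each even component carries a slowly decaying oscillation of period two. The odd components change sign and pass this oscillation on to the next, much slower, even component.

*Proof.* Here $\sigma=0$ and, with $\gamma=1-\omega$,

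$$G(\zeta)=\frac{\alpha\zeta}{1-\gamma^2\zeta^2},\qquad1+G(\zeta)=\frac{(1+\zeta)(1-\gamma^2\zeta)}{1-\gamma^2\zeta^2}.$$

So $g_j=0$ for even $j$, $G(-1)=-1$, and $g:=G'(-1)>0$.

We work with real $\ell^1$ sequences that vanish for $k<0$, and we identify convolution operators with power series. Let $S$ be the unit delay and $\lambda=3/8$. For $\theta\ge0$, define

$$A(F)=\sum_k(-1)^kF^{(k)},\qquad J_\theta F=F+|GF-\theta|-\theta=(I-G)F+2(GF-\theta)_+,$$

and write $J=J_0$. The map $J$ is $2$-Lipschitz on $\ell^1$, and $J_\theta F\to JF$ in $\ell^1$ as $\theta\to0$. Since $A(GF)=-A(F)$,

$$F\ge0\quad\Longrightarrow\quad JF=(I+G)F\ge0\ \text{ and }\ A(JF)=0.\tag{29}$$

We prescribe the solution $x^*$ of (2) and define $q=w^*-Mz^*$. Take $x_1^*=0$ and, for $1\le j\le m$,

$$\Omega_{2j}=\varepsilon_j,\qquad\Omega_{2j+1}=12,\qquad x_{2j}^*>0,\qquad x_{2j+1}^*=-\theta_j/8.$$

Let $x^{(0)}=x^*+(1,0,\dots,0)^T$, so that $r^{(0)}=(6,-6,0,\dots,0)^T$. We solve (8) with $|x_{2j}|$ replaced by $x_{2j}$. The resulting sequences $\tilde x_{2j}$ will be bounded and independent of the numbers $x^*_2,x^*_4,\dots$. Choosing these numbers large at the end justifies the replacement.

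*Step 1: the first component.* Fix $\delta\in(0,1)$ with $1-\delta\le\tau$, and take $\Omega_1=3(1+\delta)/(1-\delta)$. Then $t_1^{(0)}=1-(1-\delta)/\tau\ge0$ and $t_1^{(k)}=\delta|x_1^{(k)}|$ for $k\ge1$. Hence $x_1=Gt_1\ge0$, and

$$x_1^{(0)}=1,\qquad x_1^{(1)}=1-\omega(1-\delta),\qquad x_1^{(k+1)}=\alpha\delta x_1^{(k)}+\gamma^2x_1^{(k-1)}\quad(k\ge1).$$

This sequence decays geometrically because $\alpha\delta+\gamma^2<1$. Taking the alternating sum of the recurrence gives

$$(1+\delta)\sum_{k\ge1}(-1)^kx_1^{(k)}=(1-\delta)/\tau-1.$$

Put $F_1=3\tilde u_1-f_2$. Then $F_1^{(0)}=3(1+\delta)/\tau$ and $F_1^{(k)}=3(1+\delta)x_1^{(k)}$ for $k\ge1$. Thus

$$0\le F_1\in\ell^1,\qquad A(F_1)=3(2/\tau-1)>0.\tag{30}$$

*Step 2: one block.* Put $F_{j+1}=3\tilde u_{2j+1}$ for $j\ge1$. The matrix $M$ is block lower triangular, so $F_j$ does not depend on $\theta_l,\varepsilon_l$ for $l\ge j$. Fix $F=F_j\in\ell^1$, and write $F^+=F_{j+1}$, $U=\tilde u_{2j}$, $V=\tilde v_{2j}$, $\theta=\theta_j$ and $\varepsilon=\varepsilon_j$. Rows $2j$ and $2j+1$ of (8) read

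$$U=F+V-F^+,\qquad\tilde v_{2j+1}=F^+-3U=12\tilde u_{2j+1}-3(F+V).$$

Hence $\tilde t_{2j+1}=(F+V)/8$, and $u=|x|+t$ gives $F^+=\lambda J_\theta(F+V)$. Therefore

$$U=WV+Y,\qquad W=I-\lambda(I-G),\qquad Y=WF-2\lambda(GF+GV-\theta)_+.$$

On the other hand, $U=(I+G)\tilde t_{2j}$ and $V=-\varepsilon(I-G)\tilde t_{2j}$. With $R_\varepsilon=(1+G+\varepsilon(1-G)W)^{-1}$, we obtain

$$\tilde x_{2j}=GR_\varepsilon Y,\qquad V=-\varepsilon(I-G)R_\varepsilon Y,\qquad F^+=F-Y+Q,\quad\text{where } Q=\lambda(I-G)V.\tag{31}$$

Fix $\rho>1$ with $\rho|\gamma|<1$. In $|\zeta|\le\rho$, the only zero of $1+G$ is the simple zero $-1$, and $W(-1)=1/4$. By Rouché's theorem, for small $\varepsilon\ge0$ the function $R_\varepsilon$ has exactly one pole in this disc. It is simple and lies at $\zeta_\varepsilon=-1-\varepsilon/(2g)+O(\varepsilon^2)$. The coefficients of $R_\varepsilon$ thus satisfy

$$R_\varepsilon^{(k)}=c_\varepsilon\zeta_\varepsilon^{-k}+O(\rho^{-k}),\qquad c_\varepsilon\to c_0=1/g,\tag{32}$$

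uniformly in small $\varepsilon$. In particular, $R_\varepsilon\in\ell^1$ for $\varepsilon>0$, and both $\|R_\varepsilon\|_\infty$ and $\|(I+S)R_\varepsilon\|_1$ remain bounded as $\varepsilon\to0$.

Fix $\theta>0$. If $|V|\le\theta$ before time $k$, then $|Y|\le|WF|+2\lambda|GF|$ up to time $k$, and so $|V^{(k)}|\le C\varepsilon\|F\|_1$. For small $\varepsilon$, induction shows that these bounds hold at all times. By dominated convergence,

$$Y\to Y_0:=F-\lambda J_\theta F\quad\text{in }\ell^1\text{ as }\varepsilon\to0.$$

Since $R_\varepsilon(-1)=2/\varepsilon$, formulas (31) and (32) give

$$\|Q\|_\infty\to0,\qquad\|Q+SQ\|_1\to0,\qquad A(Q)=-3A(Y)\to-3A(Y_0).\tag{33}$$

For fixed $k$, we also have $\tilde x_{2j}^{(k)}\to(GR_0Y_0)^{(k)}$. By (32), the modulus of this limit tends to $|A(Y_0)|/g$ as $k\to\infty$. Hence

$$\liminf_{\varepsilon\to0}\ \sup_k|\tilde x_{2j}^{(k)}|\ge|A(Y_0)|/g.\tag{34}$$

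*Step 3: a linear recurrence between blocks.* Define

$$\Phi(F)=A(JF),\qquad\Psi(F)=A(F-\lambda JF),\qquad E(F)=\|(JF)_-\|_1.$$

Write $o(1)$ for a number, or an $\ell^1$ sequence, that becomes arbitrarily small when first $\theta$ and then $\varepsilon$ is chosen small enough. Step 2 gives

$$F^+=\lambda JF+Q+o(1),\qquad A(Y_0)=\Psi(F)+o(1),\qquad A(Q)=-3\Psi(F)+o(1).$$

Only odd delays occur in $G$, so (33) implies $GQ=-Q+o(1)$. It also implies $2A(|Q|)=A(|Q|-S|Q|)=o(1)$.

Apply the inequality $\big||a+b|-|a|-|b|\big|\le2\min(|a|,|b|)$ to the fixed $\ell^1$ sequence $\lambda GJF$ and the uniformly small sequence $GQ$. Dominated convergence yields

$$JF^+=\lambda J(JF)+Q+|Q|+o(1).$$

Here $Q+|Q|\ge0$. By (29), $J(JF)$ is within $2E(F)$ of a nonnegative sequence whose alternating sum is zero. Consequently, $E(F^+)\le E(F)+o(1)$ and

$$\begin{pmatrix}\Phi(F^+)\\ \Psi(F^+)\end{pmatrix}=\begin{pmatrix}0&-3\\ 3/8&-15/8\end{pmatrix}\begin{pmatrix}\Phi(F)\\ \Psi(F)\end{pmatrix}+O(E(F))+o(1).\tag{35}$$

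By (29) and (30), $E(F_1)=\Phi(F_1)=0$ and $\Psi(F_1)>0$. Let $(\Phi_j,\Psi_j)$ be the orbit of $(0,\Psi(F_1))$ under the matrix in (35). Choosing $\theta_1,\varepsilon_1,\theta_2,\varepsilon_2,\dots$ small, in this order, makes $\Psi(F_j)$ as close to $\Psi_j$ as we wish for all $j\le m$.

The matrix in (35) has nonreal eigenvalues of modulus $\sqrt{9/8}$, and $\Phi_{j+1}=-3\Psi_j$. Hence $\max_{j\le m}|\Psi_j|\ge c\,(9/8)^{m/2}$. Since $z_{2j}-z_{2j}^*=2\tilde x_{2j}$, the theorem follows from (34). ∎

The growth in Theorem 4 is transient. The map $T$ is a contraction in $\|\cdot\|_\Omega$ and $G$ is an averaging operator, so the iteration still converges.

*Example 3.* Let $n=1$ and $M=q=1$. Then $z^*=0$, and the solution of (2) is $x^*=-1/(2\Omega)$.

**Theorem 5.** *Let $\omega,\tau\in(0,2)$ with $\omega+\tau>2$. In Example 3, for every sufficiently large $\Omega$, the ratio $\sup_k|z^{(k)}-z^*|/|r^{(0)}|$ is unbounded as a function of $x^{(0)}\ne x^*$.*

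*Proof.* Let $\delta=(\Omega-1)/(\Omega+1)$ and $e^{(k)}=x^{(k)}-x^*$. While the iterates are negative, $e^{(k)}$ obeys the linear recurrence with characteristic polynomial

$$\chi(s)=(s-1+\omega)(s-1+\tau)+\alpha\delta s,$$

and $e^{(1)}=s_0e^{(0)}$, where $s_0=1-\omega-\omega\delta$. For large $\Omega$, we have $\chi(-1)=2\sigma+\alpha(1-\delta)<0$. The roots therefore satisfy $s_1<-1$ and $|s_2|<1$.

Now $\chi(s_0)=\omega\delta(\tau-1)(s_0-1)$ is nonzero unless $\tau=1$, and in that case $s_0=s_1$. Thus $s_0\ne s_2$, and the solution of the recurrence contains the growing mode.

Fix $\vartheta\in(1,|s_1|)$. For large $k$, choose $e^{(0)}$ so that this solution equals $\vartheta|x^*|$ at time $k$. All its earlier values are then smaller than $|x^*|$ in modulus, so it agrees with the true error up to time $k$. Hence $z^{(k)}=2(\vartheta-1)|x^*|$, whereas $|r^{(0)}|=2\Omega|e^{(0)}|\to0$ as $k\to\infty$. ∎

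## 5. Conclusion

For non-Hermitian positive definite LCPs and $\omega,\tau\in(0,2)$, the Euclidean error of the generalized SOR-like method, relative to $\|r^{(0)}\|/\mu$, has a bound independent of $\Omega$ and $n$ exactly when $\omega+\tau<2$. The best such bound has order $1+\ln\kappa$. For the SOR-like method ($\omega=\tau$), the condition is $\omega<1$. The classical modulus method lies on the boundary, where the worst case over $\kappa\le41$ is exponential in $n$.

These results concern the size of the iterates and not the speed of convergence, which does depend on $\Omega$. The examples for Theorems 3 and 4 use very widely spread entries of $\Omega$. We have not determined the exact base of the exponential in Theorems 2 and 4.
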